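# Reproducing a Sample from a Perturbed Graphical Model: Correlated Sampling of Ising Models up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A correlated sampler maps a distribution and a random seed to a sample, so that close distributions usually give the same sample. The disagreement probability can be made proportional to the total variation distance, but the classical constructions take time exponential in the number $n$ of variables. Sampling one variable at a time is efficient, but can lose a factor $\sqrt n$. We show that neither cost is necessary for Ising models with bounded fields, degree at most $\Delta$ and couplings at most $\beta$ in absolute value, whenever $(\Delta-1)\tanh\beta<1$. One polynomial-time sampler has disagreement probability $O(\mathrm{TV})$ for every pair of such models, even when their graphs differ. This is optimal up to a constant factor, and above the threshold even ordinary sampling is intractable unless NP = RP. The main ingredient is a sampling process with polylogarithmically many rounds whose whole transcript is, up to a constant, no more sensitive to the model than its output.

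## 1. Introduction

Two laboratories fit the same kind of generative model to separate datasets and then sample with the same seed. Their parameters differ slightly. Will they obtain the same sample? This is the problem of *correlated sampling*, a basic tool for replicable learning (Impagliazzo et al., 2022; Bun et al., 2023).

Without computational limits the answer is known. The samples must disagree with probability at least the total variation distance $\mathrm{TV}$, and $2\,\mathrm{TV}$ is achievable. However, the procedures that achieve this work on the whole sample space, which has size $2^n$ for $n$ binary variables. Bun et al. (2023) raise the question of when correlated sampling can be made efficient.

We study this question for graphical models. The usual approach is to share noise separately at each variable, and it fails already for independent spins. Changing every external field from $0$ to $\tau/\sqrt n$ moves the distribution by $O(\tau)$, but changes the sample with probability $1-e^{-\Omega(\tau\sqrt n)}$. Interactions add a second difficulty. On an expander, no small set of variables separates the model into independent pieces.

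We settle the question for bounded-degree Ising models with bounded fields, on both sides of the uniqueness threshold. Below it we give a polynomial-time sampler $\mathsf S$ with
$$\Pr_\xi[\mathsf S(\theta;\xi)\ne \mathsf S(\theta';\xi)]\le C\cdot\mathrm{TV}(\mu_\theta,\mu_{\theta'}),$$
where $C$ does not depend on $n$ (Theorem 3).

The construction has two steps. We first generate the model in a few rounds of independent draws. We then reparameterize that process as a function of the seed, so that two runs agree on its entire transcript. Ordinary Gibbs sweeps would make each round reveal new information about the parameters. In our process the later rounds only revise earlier draws, and all revisions together reveal no more than a constant times what one sample does.

## 2. Related Work

**Correlated sampling.** The bound $2\mathrm{TV}/(1+\mathrm{TV})$ goes back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2009). Bavarian et al. (2020) prove that it is optimal in the worst case. The Gumbel-max trick also attains it (Moulton & Jiang, 2018; Daliri et al., 2025). Cesari and Colomboni (2026) obtain dimension-free guarantees on the hypersimplex. There only the marginals are prescribed and the loss is Hamming distance, whereas we prescribe the joint law and require identical samples.

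**Efficiency in replicable learning.** Hopkins et al. (2024) relate efficient replicable mean estimation to efficient tilings of small surface area. The sample-efficient reinforcement learning algorithm of Hopkins et al. (2025) calls an exponential-time correlated sampler. We know of no earlier polynomial-time sampler with a dimension-free guarantee for interacting models on general bounded-degree graphs.

**Techniques.** Our thinning step combines Poisson representations of distributions (Li & El Gamal, 2018) with the sine window of Kindler et al. (2008). Like Raz (2011), we use Hellinger distance to add perturbations in $\ell_2$. Merging weighted lists along a tree is familiar from sequential Monte Carlo (Lindsten et al., 2017). Liu and Yin (2022) and Anari et al. (2024) parallelize sequential samplers by guessing and revising. We use that idea with a revision rule designed to control the transcript's sensitivity. Conditional marginals come from the tree of Weitz (2006).

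## 3. Preliminaries

**Ising models.** For $\theta=(J,h)$ and $x\in\{-1,1\}^n$, let
$$\mu_\theta(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v+\sum_vh_vx_v\Big).$$
Fix $\Delta\ge2$, $\beta>0$ and $B\ge0$. The class $\Theta_n(\Delta,\beta,B)$ consists of all $\theta$ with $|J_{uv}|\le\beta$ and $|h_v|\le B$ whose graph of nonzero couplings has maximum degree at most $\Delta$. Couplings may have either sign. Unmarked norms are Euclidean.

**Computation.** Arithmetic and elementary functions on reals have unit cost. The seed $\xi$ is a family of independent random variables indexed by finite strings and read on demand. Running times are expectations over the seed.

**Lists.** A *list* $w$ is a finitely supported assignment of nonnegative weights to labels. Each label determines an *outcome*. The *mass* of $w$ is $Z=\sum_aw_a$. A random list is *unbiased* for $P$ if the expected total weight of each outcome $y$ is $P(y)$. For lists or distributions, write
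$$H^2(w,w')=\sum_a\big(\sqrt{w_a}-\sqrt{w'_a}\big)^2.$$

**Gumbel-max sampling.** Let $E_y$ be independent standard exponentials. Then $\arg\min_yE_y/P(y)$ has law $P$. With the same $E_y$, the samples for two finitely supported distributions $P,Q$ differ with probability at most $2\mathrm{TV}(P,Q)=\|P-Q\|_1$ (Daliri et al., 2025, Theorem 3).

**Staged models.** A *staged model* $P$ has $T$ rounds. Given the transcript $\sigma$ of earlier rounds, round $r$ draws $n$ symbols independently from laws $P_{r,v}(\cdot\mid\sigma)$ on an alphabet of size $q$. For two staged models, set
$$e_r(\sigma)=\sum_vH^2\big(P_{r,v}(\cdot\mid\sigma),Q_{r,v}(\cdot\mid\sigma)\big),\qquad \mathcal E(P,Q)=\frac12\sum_r\big(\mathbb E_Pe_r+\mathbb E_Qe_r\big).$$

## 4. Reparameterized Sampling

The input is a *conditional rule* $p$. For each site $v$ and each assignment $x$ to a subset of the other sites, it gives a distribution $p_v(\cdot\mid x)$ on $q$ symbols. We suppose that all these probabilities are at least $b>0$.

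Algorithm 1 splits the sites into $G$ random colors. Sites of one color interact weakly on average. They are drawn together and then revised in further sweeps.

> **Algorithm 1: Drawing and revising**
>
> 1. Read independent uniform colors $\chi(v)\in\{1,\dots,G\}$ from the seed. Set every $x_v^0$ to a fixed symbol.
> 2. For each color in increasing order, and for $k=1,\dots,K$, do the following independently for all sites $v$ of that color.
>    - Let $p_v^k$ be $p_v$ conditioned on $x_u^K$ for $\chi(u)<\chi(v)$, and on $x_u^{k-1}$ for $u<v$ with $\chi(u)=\chi(v)$.
>    - If $k=1$, draw $x_v^1\sim p_v^1$.
>    - If $k\ge2$, put $\alpha=\min\{1,\,2^{-k}+\|p_v^k-p_v^{k-1}\|_\infty/b\}$ and draw $x_v^k$ from
>    $$\kappa(a)=(1-\alpha)\mathbf 1\{a=x_v^{k-1}\}+p_v^k(a)-(1-\alpha)p_v^{k-1}(a).$$
> 3. Output $x^K$.

The entries of $\kappa$ sum to one, and the choice of $\alpha$ gives
$$p_v^k(a)-(1-\alpha)p_v^{k-1}(a)\ge b2^{-k}.\tag{1}$$
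Hence $\kappa$ is a distribution, and $v$ changes with probability at most $\alpha$. Given the colors, Algorithm 1 is a staged model with $GK$ rounds, in which inactive sites emit the fixed symbol.

We next describe how to sample a staged model from the seed. Pad $n=2^{\ell_1}$ and $T=2^{\ell_2}\ge 2$ with constant symbols. The basic operation is *thinning* with parameters $M\ge1$ and $\lambda\ge2$. Define
$$f(s)=\frac2\lambda\sin^2\Big(\frac{\pi s}{\lambda}\Big)\mathbf 1\{0\le s\le\lambda\},\qquad g(u)=\frac{f(\log(u/M))}{u}.$$
The seed gives each label $a$ a unit-rate Poisson process $\Gamma_{a,1}<\Gamma_{a,2}<\cdots$. Thinning replaces a label $a$ of positive weight by labels $(a,i)$ with the same outcome and weights $g(\Gamma_{a,i}/w_a)$. Labels of weight zero are dropped.

We use the parameters
$$(M_1,\lambda_1)=\big(nT,\,2\pi\sqrt{\ell_1+1}\big),\qquad (M_2,\lambda_2)=\big(2T,\,2\pi\sqrt{\ell_2+1}\big).$$
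Each pair of a round and a block of sites, and each interval of rounds, has its own independent family of Poisson processes.

> **Algorithm 2: Sampling a transcript**
>
> **Round$(r,\sigma)$.** Place the list $P_{r,v}(\cdot\mid\sigma)$ at leaf $v$ of a balanced binary tree. At each internal node, form all pairs of labels from the two children, multiply their weights, and thin with $(M_1,\lambda_1)$. Return the root list.
>
> **Span$(I,\sigma)$.** If $I=\{r\}$, take Round$(r,\sigma)$. Otherwise split $I$ into halves $I_1,I_2$ and compute Span$(I_1,\sigma)$. Pair each of its labels, with outcome $y$, with all labels of Span$(I_2,\sigma y)$, multiplying weights. In both cases thin with $(M_2,\lambda_2)$ and return.
>
> **Output.** Compute $m=\lceil e^2/\varepsilon^2\rceil$ independent copies of Span$(\{1,\dots,T\},\emptyset)$. Let $w(y)$ be the average total weight of outcome $y$, and let $Z$ be the mass of $w$. Add $(1-Z)_+$ to a fixed default outcome, normalize, and apply Gumbel-max sampling with fresh seed variables.

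Our sampler $\mathsf S$ reads the colors, applies Algorithm 2 to the staged model of Algorithm 1, and returns the part $x^K$ of the transcript.

## 5. Theoretical Analysis of the Disagreement Probability

We impose three conditions on a rule $p$ for a full-support distribution $\mu$. Section 6 verifies them for Ising models.

**Assumption 1.** $p_v(a\mid x)\ge b$ for all $v,a,x$.

**Assumption 2.** There is a nonnegative matrix $A$ with row sums at most $L$ such that, for all $x,x'$ with the same domain,
$$\|p_v(\cdot\mid x)-p_v(\cdot\mid x')\|_\infty\le\sum_{u:\,x_u\ne x'_u}A_{vu}.$$

**Assumption 3.** Every $p_v(\cdot\mid x)$ is within $\varepsilon/(4n)$ in total variation of the corresponding conditional marginal of $\mu$.

The sampler knows $b$, $L$ and $\varepsilon\in(0,1)$, but not $A$. It uses
$$K=\lceil\log_2(8n^2/\varepsilon)\rceil,\qquad G=\max\{K,\lceil4L/b\rceil\}.$$

We begin with Algorithm 2, whose analysis needs none of the assumptions. The first lemma shows that thinning barely increases Hellinger distance.

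**Lemma 1 (Thinning deviation).** *Thin fixed lists $w,w'$ with the same Poisson processes, obtaining $\hat w,\hat w'$. The labels $(a,i)$ have expected total weight $w_a$. If $w$ has mass $Z$, then $\hat w$ has at most $Me^\lambda Z$ labels in expectation, and its mass has variance at most $Z/M$. Moreover,*
$$\mathbb EH^2(\hat w,\hat w')\le(1+4\pi^2/\lambda^2)\,H^2(w,w').$$

*Proof.* The function $g$ integrates to one, is supported on $[M,Me^\lambda]$, and is at most $1/M$. The sum of a function $F$ over a unit-rate Poisson process has mean $\int F$ and variance $\int F^2$. This gives the first three claims.

For the last claim, fix a label with weights $s,s'$ in the two lists. If either is zero, its expected contribution is unchanged. Otherwise put $\tau=\log(s/s')$. A change of variables gives
$$\int\sqrt{g(u/s)g(u/s')}\,du=\sqrt{ss'}\int\sqrt{f(z)f(z+\tau)}\,dz.$$
The expected contribution of the label is therefore
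$$(\sqrt s-\sqrt{s'})^2+\sqrt{ss'}\,\big\|\sqrt f-\sqrt{f(\cdot+\tau)}\big\|_{L^2}^2.$$
The squared norm is at most $\tau^2\|(\sqrt f)'\|_{L^2}^2=\pi^2\tau^2/\lambda^2$. Finally,
$$(\sqrt s-\sqrt{s'})^2=\sqrt{ss'}\,(2\cosh(\tau/2)-2)\ge\sqrt{ss'}\,\tau^2/4.$$
Summing over labels proves the claim. ∎

We now propagate these estimates through the two recursions.

**Lemma 2 (List deviation).** *Let $w,w'$ be the lists* Span$(\{1,\dots,T\},\emptyset)$ *for staged models $P,Q$ with the same seed. Then $w$ is unbiased for $P$, its mass satisfies $\mathbb EZ^2\le e^2$, and $\mathbb EH^2(w,w')\le e^2\mathcal E(P,Q)$. The expected cost is $e^{O(\log^2T)}\mathrm{poly}(n,q)$ operations and evaluations of the $P_{r,v}$.*

*Proof.* The two halves at any node use disjoint parts of the seed. By induction and Lemma 1, every list is unbiased for the corresponding conditional law. In particular, every list has expected mass one.

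*Second moment.* Pairing gives mass $\sum_aw_aZ_a$, where $Z_a$ is the mass of the second list attached to $a$. Since
$$\Big(\sum_aw_aZ_a\Big)^2\le\Big(\sum_aw_a\Big)\sum_aw_aZ_a^2,$$
second-moment bounds that are uniform in the prefix multiply under pairing. Thinning adds at most $1/M$, so it multiplies the second moment by at most $1+1/M$. Counting nodes gives
$$\mathbb EZ^2\le(1+1/M_1)^{nT}(1+1/M_2)^{2T}\le e^2.$$

*Distance.* For lists of expected mass one, $\mathbb EH^2=2-2\,\mathbb E\sum_a\sqrt{w_aw'_a}$. At a given node, let $w,w'$ now denote the first-half lists and $D_1$ their expected $H^2$. Let $D_2(y)$ be the expected $H^2$ of the second-half lists after outcome $y$. The paired lists have expected $H^2$ equal to
$$D_1+\mathbb E\sum_a\sqrt{w_aw'_a}\,D_2(y_a)\le D_1+\sum_y\sqrt{P(y\mid\sigma)Q(y\mid\sigma)}\,D_2(y).\tag{2}$$
Here $y_a$ is the outcome of $a$, and the inequality uses Cauchy–Schwarz and unbiasedness.

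Inside Round, $D_2$ does not depend on $y$, so (2) is at most $D_1+D_2$. Each of the $\ell_1$ levels then contributes a factor $1+1/(\ell_1+1)$. Thus Round$(r,\sigma)$ has expected $H^2$ at most $e\cdot e_r(\sigma)$.

Now unroll (2) through Span. Its $\ell_2+1$ levels contribute another factor of at most $e$. The square roots multiply along prefixes, so the final bound is
$$e^2\sum_r\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}\,e_r(\sigma)\le e^2\mathcal E(P,Q),$$
where $\sigma$ ranges over transcripts of $r-1$ rounds.

*Cost.* Lists inside Round have expected size at most $\max\{q,M_1e^{\lambda_1}\}$, and siblings are independent. One call therefore has cost polynomial in $n,q,T$. A call of Span makes at most $1+M_2e^{\lambda_2}=T^{O(1)}$ recursive calls in expectation, whatever its prefix. Its paired list has expected size $T^{O(1)}$. The recursion depth is $\log_2T$. ∎

**Theorem 1 (Staged models).** *Algorithm 2 outputs a transcript whose law is within $\varepsilon/2$ of $P$ in total variation. Its outputs for $P$ and $Q$ differ with probability at most $22\sqrt{\mathcal E(P,Q)}$.*

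*Proof.* Let $w$ be the averaged weights, and let $\bar w$ be the distribution passed to Gumbel-max sampling. Then $\mathbb Ew=P$ and $\|\bar w-w\|_1=|Z-1|$. Lemma 2 gives $\mathbb E|Z-1|\le e/\sqrt m\le\varepsilon$, which proves the first claim.

For a single pair of lists, Cauchy–Schwarz bounds the expected $\ell_1$ distance by $2\sqrt{\mathbb EH^2}\le2e\sqrt{\mathcal E}$. Averaging and merging labels preserve this bound. Adding the default weight at most doubles the distance. So does normalizing, because both masses are then at least one. The Gumbel-max bound now gives disagreement probability at most $8e\sqrt{\mathcal E}\le22\sqrt{\mathcal E}$. ∎

It remains to analyze Algorithm 1. In the next three lemmas, expectations are over the colors and an ordinary run of that algorithm. Write
$$I_{vu}^k=\mathbf 1\{u<v,\ \chi(u)=\chi(v),\ x_u^k\ne x_u^{k-1}\}.$$

**Lemma 3 (Revision rate).** *Under Assumptions 1 and 2, $\mathbb EI_{vu}^k\le2^{1-k}/G$.*

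*Proof.* In sweep $k\ge2$ at site $v$, Assumption 2 gives
$$\alpha\le2^{-k}+b^{-1}\sum_uA_{vu}I_{vu}^{k-1}.\tag{3}$$
Given the colors, the probability that $v$ changes in sweep $k$ is therefore at most $\rho_k(v)$, where
$$\rho_1(v)=1,\qquad \rho_k(v)=2^{-k}+b^{-1}\sum_{u<v}A_{vu}\mathbf 1\{\chi(u)=\chi(v)\}\,\rho_{k-1}(u).$$
The quantity $\rho_k(u)$ depends only on the colors of sites $1,\dots,u$. For $v>u$ it follows that
$$\mathbb E\big[\mathbf 1\{\chi(u)=\chi(v)\}\,\rho_k(u)\big]=\mathbb E\rho_k(u)/G.$$
Since $L/(bG)\le1/4$, induction gives $\mathbb E\rho_k(v)\le2^{-k}+\frac14\,2^{2-k}=2^{1-k}$. The last display then proves the lemma. ∎

**Lemma 4 (Sampling error).** *Under Assumptions 1–3, the output of Algorithm 1 has law within $\varepsilon/2$ of $\mu$.*

*Proof.* Fix the colors, and order the sites by color and then by index. The trajectory $(x_v^k)_k$ depends only on the trajectories of earlier sites and on its own randomness. We may therefore generate whole trajectories in this order.

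Given the earlier trajectories, all the $p_v^k$ and all values of $\alpha$ at $v$ are fixed. The kernel $\kappa$ maps the law $p_v^{k-1}$ to $p_v^k$. Hence $x_v^K$ has conditional law $p_v^K$.

If $I_{vu}^K=0$ for all $u$, then $p_v^K$ is the rule evaluated at the final values of the earlier sites. Couple $x^K$ maximally, one site at a time, with an exact sample from $\mu$. After averaging over colors, the coupling fails with probability at most
$$n\cdot\frac{\varepsilon}{4n}+\sum_{v,u}\mathbb EI_{vu}^K\le\frac\varepsilon4+n^22^{1-K}\le\frac\varepsilon2.\qquad∎$$

To compare two rules $p,p'$, put $\delta_v(x)=p_v(\cdot\mid x)-p'_v(\cdot\mid x)$ and define
$$d_v=\max_x\|\delta_v(x)\|_\infty,\qquad c_{vu}=\max_{x,x'}\|\delta_v(x)-\delta_v(x')\|_\infty.$$
The second maximum is over assignments with the same domain that agree away from $u$. Set
$$D_v=d_v+\sum_uc_{vu},\qquad D(p,p')=\Big(\sum_vD_v^2\Big)^{1/2}.$$
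This is a seminorm of $p-p'$. The next lemma is the central estimate, because its bound does not grow with the number of sweeps.

**Lemma 5 (Transcript deviation).** *Let $p,p'$ satisfy Assumptions 1 and 2, and let $P,Q$ be their staged models for common colors. Then*
$$\mathbb E_\chi\,\mathcal E(P,Q)\le\frac qb\Big(1+\frac{4(2+L)^2}{b^2}\Big)D(p,p')^2.$$

*Proof.* Fix a site $v$, a sweep $k\ge2$ and a transcript prefix. Primes denote quantities computed from $p'$ at the same prefix. Let $Y=\sum_uc_{vu}I_{vu}^{k-1}$. Changing one site at a time gives
$$\big\|(p_v^k-p_v^{k-1})-(p_v'^{\,k}-p_v'^{\,k-1})\big\|_\infty\le Y,$$
and hence $|\alpha-\alpha'|\le Y/b$. Write the kernel as
$$\kappa(a)=\mathbf 1\{a=x_v^{k-1}\}+\alpha\big(p_v^{k-1}(a)-\mathbf 1\{a=x_v^{k-1}\}\big)+(p_v^k-p_v^{k-1})(a).$$
Subtracting the primed version and using (3), we obtain
$$\|\kappa-\kappa'\|_\infty\le\alpha d_v+\frac{2Y}b\le2^{-k}d_v+\sum_u\gamma_uI_{vu}^{k-1},\qquad \gamma_u=\frac{d_vA_{vu}+2c_{vu}}b.$$

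We have $\sum_u\gamma_u\le(2+L)D_v/b$. Take expectations over the colors and a prefix drawn from $P$. Cauchy–Schwarz and Lemma 3 give
$$\mathbb E\Big(\sum_u\gamma_uI_{vu}^{k-1}\Big)^2\le\Big(\sum_u\gamma_u\Big)^2\,\frac{2^{2-k}}G.$$
By (1), all entries of $\kappa$ and $\kappa'$ are at least $b2^{-k}$. Since $H^2(\kappa,\kappa')\le\sum_a(\kappa(a)-\kappa'(a))^2/(\kappa(a)+\kappa'(a))$, it follows that
$$\mathbb EH^2(\kappa,\kappa')\le\frac{q2^k}{2b}\,\mathbb E\|\kappa-\kappa'\|_\infty^2\le\frac qb\Big(2^{-k}+\frac{4(2+L)^2}{b^2G}\Big)D_v^2.$$

For $k=1$ the contribution is at most $qd_v^2/(2b)$, so the same bound holds. Sum over $v$ and over $k\le K$, using $K\le G$. Exchanging $p$ and $p'$ bounds the expectation under $Q$ in the same way. ∎

**Theorem 2 (General rules).** *Let $p,p'$ satisfy Assumptions 1–3 for $\mu,\mu'$. Then $\mathsf S(p;\xi)$ has law within $\varepsilon$ of $\mu$, and*
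$$\Pr_\xi[\mathsf S(p;\xi)\ne\mathsf S(p';\xi)]\le C(q,b,L)\,D(p,p').$$
*For fixed $q,b,L$, the sampler uses $\mathrm{poly}(n/\varepsilon)$ operations and evaluations of $p$ in expectation.*

*Proof.* Apply Theorem 1 conditionally on the colors. Lemma 4 gives the accuracy. Lemma 5 and Jensen's inequality give the disagreement bound. There are $T=O(\log^2(n/\varepsilon))$ rounds, so the factor $e^{O(\log^2T)}$ in Lemma 2 is at most polynomial in $n/\varepsilon$. ∎

**Remark.** The term $2^{-k}$ in $\alpha$ keeps revision probabilities away from zero, where Hellinger distance is most sensitive. It costs a factor $2^k$, which the rarity of revisions cancels. The random colors supply a further factor $1/G$, which pays for the $K$ sweeps.

## 6. Application to Ising Models

Two questions remain. Do Ising models satisfy the assumptions, and is $D$ controlled by total variation? In this section, constants depend only on $\Delta,\beta,B$. Put $t=\tanh\beta$ and $b=1/(1+e^{2(B+\Delta\beta)})$.

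### 6.1 The validity of the assumptions

We use the following theorem of Weitz (2006); see Mossel and Sly (2013) for its use with Ising models. Given a site $v$ and a partial assignment $x$, form the tree of non-backtracking walks from $v$. A walk stops when it first reaches an assigned site or first revisits a site. In the first case the leaf is fixed to the assigned value. In the second it is fixed to a sign determined by the walk and the order of the site indices. Nodes and edges inherit their parameters from the graph. *The root marginal of this tree equals the conditional marginal of $v$ given $x$.*

The root takes the value $+1$ with probability $\psi(U_{\rm root})$, where $\psi=(1+\tanh)/2$. At a free node $a$,
$$U_a=h_a+\sum_{c\text{ free child}}\varphi(J_c,U_c)+\sum_{c\text{ fixed child}}J_cs_c,\qquad\varphi(J,U)=\operatorname{artanh}(\tanh J\tanh U).$$
Here $J_c$ is the coupling between $c$ and its parent, and $s_c$ is the value of a fixed leaf.

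Define the rule $p^\theta$ by cutting the tree at depth $R$ and treating the free nodes there as fixed, with $s_c=0$. Edges with zero coupling contribute nothing. Thus $p^\theta$ is the same for every graph containing the nonzero couplings.

**Lemma 6.** *Suppose $(\Delta-1)t<1$. For some $R=O(\log(2n/\varepsilon))$, all rules $p^\theta$ with $\theta\in\Theta_n(\Delta,\beta,B)$ satisfy Assumptions 1–3 with a common constant $L$, and can be evaluated in time $\mathrm{poly}(n/\varepsilon)$. Moreover, $D(p^\theta,p^{\theta'})\le C\|\theta-\theta'\|$.*

*Proof.* We have
$$\partial_U\varphi=\tfrac12\big(\tanh(U+J)-\tanh(U-J)\big)=\frac{\sinh2J}{\cosh2U+\cosh2J}.$$
For $|J|\le\beta$, this identity and the symmetry of $\varphi$ give
$$|\varphi|\le\beta,\quad|\partial_U\varphi|\le t,\quad|\partial_J\varphi|\le1,\quad|\partial_U^2\varphi|\le2t,\quad|\partial_J\partial_U\varphi|\le1.$$
The first bound implies Assumption 1. Truncation changes $U_{\rm root}$ by at most $\beta\Delta((\Delta-1)t)^{R-1}$, which gives Assumption 3 for a suitable $R$. The truncated tree has $O(\Delta^R)$ nodes.

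*Influence of one site.* Fix a graph of maximum degree at most $\Delta$. Let $W_{vu}$ be the sum of $t^\ell$ over all non-backtracking walks from $v$ to $u$, where $\ell\ge0$ is the length. The matrix $W$ is symmetric and nonnegative, with row sums at most
$$\omega=1+\frac{\Delta t}{1-(\Delta-1)t}.$$
Its operator norm is therefore at most $\omega$.

Let an assigned value $x_u$ vary in $[-1,1]$. The shape of the tree does not change. The derivative of $\psi(U_{\rm root})$ in $x_u$ is a sum over tree walks $v=v_0,\dots,v_\ell=u$ of the products
$$\psi'(U_0)\,\Big(\prod_{i=1}^{\ell-1}\partial_U\varphi(J_i,U_i)\Big)\,J_\ell.\tag{4}$$
Each product has absolute value at most $\beta t^{\ell-1}$. Assumption 2 follows with $A=(2\beta/t)W$.

*Change of parameters on one graph.* Suppose $\theta,\theta'$ are both supported on this graph. Dots denote derivatives along the segment between them, whose direction is $\zeta=\theta'-\theta$. Put
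$$z_v=|\zeta_v|+\sum_u|\zeta_{uv}|,\qquad\bar z=Wz.$$
Then $z\le\bar z$ entrywise and $\|z\|^2\le2(\Delta+1)\|\zeta\|^2$.

At a free node $a$ that copies site $v$,
$$|\dot U_a|\le z_v+t\sum_{c\text{ free child}}|\dot U_c|.$$
Iterating gives $|\dot U_a|\le\bar z_v$. In particular, $d_v\le\bar z_v$.

Next differentiate (4) along the segment. The factor at position $i$ has derivative at most $3\bar z_{v_i}$ in absolute value. The product of the other factors is at most $\max\{1,\beta\}t^{\ell-2}$. Integrating over the segment and over $x_u$ yields
$$c_{vu}\le C_1\sum_{\text{walks }v\to u}t^\ell\sum_{i=0}^\ell\bar z_{v_i},\qquad C_1=6\max\{1,\beta\}/t^2,$$
where the sum is over all non-backtracking walks. Sum over $u$ and split each walk at position $i$. The continuations from $v_i$ have total weight at most $\omega$, so $\sum_uc_{vu}\le C_1\omega(W\bar z)_v$. Consequently
$$D(p^\theta,p^{\theta'})\le(\omega+C_1\omega^3)\|z\|\le C\|\zeta\|.$$

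*Different graphs.* Obtain $\theta''$ from $\theta$ by deleting the couplings that vanish in $\theta'$. Then $\theta,\theta''$ are supported on the graph of $\theta$, and $\theta'',\theta'$ on the graph of $\theta'$. Each pair is at distance at most $\|\theta-\theta'\|$. The triangle inequality for $D$ completes the proof. ∎

### 6.2 Is parameter distance controlled by total variation?

We need a lower bound for product distributions. It is due to Kontorovich (2025), and we include a short proof with a smaller constant.

**Lemma 7.** *If $\delta_i=\mathrm{TV}(P_i,Q_i)$, then $\mathrm{TV}(\bigotimes_iP_i,\bigotimes_iQ_i)\ge\frac18\min\{1,\|\delta\|\}$.*

*Proof.* Assume $\delta\ne0$. Choose events $E_i$ with $P_i(E_i)-Q_i(E_i)=\delta_i$, and put
$$Y=\sum_i\frac{\delta_i}{\|\delta\|}\big(\mathbf 1_{E_i}-Q_i(E_i)\big).$$
Let $F(s)$ be the expectation of $Y$ clipped to $[-3,3]$ under $\bigotimes_i((1-s)Q_i+sP_i)$. Differentiating in each coordinate gives
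$$F'(s)\ge\sum_i\frac{\delta_i^2}{\|\delta\|}\Pr{}_s\big(|Y_{-i}|\le2\big)\ge0,$$
where $Y_{-i}$ omits term $i$. For $s\le\min\{1,1/\|\delta\|\}$, the variable $Y_{-i}$ has mean in $[0,1]$ and variance at most $1/4$. By Chebyshev's inequality, each probability is then at least $3/4$. Thus $F(1)-F(0)\ge\frac34\min\{1,\|\delta\|\}$. On the other hand, $F(1)-F(0)\le6\,\mathrm{TV}$. ∎

**Lemma 8.** *For every $\beta$ and all $\theta,\theta'\in\Theta_n(\Delta,\beta,B)$, we have $\mathrm{TV}(\mu_\theta,\mu_{\theta'})\ge c\min\{1,\|\theta-\theta'\|\}$.*

*Proof.* Write $\zeta=\theta'-\theta=(\zeta_J,\zeta_h)$. The union of the two graphs has degree at most $2\Delta$. We will choose disjoint blocks of one or two sites with no edges between blocks. Given the remaining spins, the two models are then products $\bigotimes P_i$ and $\bigotimes Q_i$ over the blocks. All block probabilities are at least $b^2$.

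By greedy coloring, some independent set carries a $1/(2\Delta+1)$ fraction of $\|\zeta_h\|^2$. Similarly, some induced matching carries a $1/(8\Delta^2)$ fraction of $\|\zeta_J\|^2$.

Suppose first that $4\sqrt{\Delta(2\Delta+1)}\,\|\zeta_J\|\le\|\zeta_h\|$, and use the independent set. The conditional fields at $v$ differ by $\zeta_v+\sum_u\zeta_{uv}x_u$. For every assignment of the remaining spins, the vector of these differences has norm at least
$$\frac{\|\zeta_h\|}{\sqrt{2\Delta+1}}-2\sqrt\Delta\,\|\zeta_J\|\ge c_1\|\zeta\|.$$
In the opposite case use the matching. Its vector of coupling differences has norm at least $c_1\|\zeta\|$, after decreasing $c_1$ if necessary.

A conditional field equals $\frac12\log\frac{P_i(+)}{P_i(-)}$, and a coupling equals $\frac14\log\frac{P_i(++)P_i(--)}{P_i(+-)P_i(-+)}$. Both are Lipschitz functions of $P_i$ when its entries are at least $b^2$. In either case, therefore,
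$$\sum_i\mathrm{TV}(P_i,Q_i)^2\ge c_2\|\zeta\|^2.$$
Lemma 7 now bounds the conditional total variation from below, for every assignment of the remaining spins.

Finally, give the conditional laws of $\mu_{\theta'}$ the outside marginal of $\mu_\theta$. The resulting distribution is within $\mathrm{TV}(\mu_\theta,\mu_{\theta'})$ of $\mu_{\theta'}$. Its distance from $\mu_\theta$ is the average conditional total variation. That average is thus at most $2\,\mathrm{TV}(\mu_\theta,\mu_{\theta'})$. ∎

Combining the preceding results gives the main theorem. Write $\mathsf S(\theta;\xi)=\mathsf S(p^\theta;\xi)$.

**Theorem 3 (Ising models).** *Fix $\Delta,\beta,B$ with $(\Delta-1)\tanh\beta<1$. There are constants $C,C'$ such that the following holds for every $n$ and $\varepsilon\in(0,1)$. For each $\theta\in\Theta_n(\Delta,\beta,B)$, the sample $\mathsf S(\theta;\xi)$ is computed in expected time $\mathrm{poly}(n/\varepsilon)$, and its law is within $\varepsilon$ of $\mu_\theta$ in total variation. For all $\theta,\theta'$ in the class,*
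$$\Pr_\xi[\mathsf S(\theta;\xi)\ne\mathsf S(\theta';\xi)]\le\min\{1,C\|\theta-\theta'\|\}\le C'\,\mathrm{TV}(\mu_\theta,\mu_{\theta'}).$$

*Proof.* Apply Theorem 2 with Lemma 6, and then Lemma 8. ∎

**Remark.** The disagreement bound has no additive $\varepsilon$, and its constant does not depend on $\varepsilon$. Any two samples with the stated accuracy disagree with probability at least $\mathrm{TV}(\mu_\theta,\mu_{\theta'})-2\varepsilon$. Apart from this sampling error, the bound is optimal up to its constant.

## 7. Discussions

**Can the temperature range be enlarged?** On general graphs, only the critical point remains. Suppose $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$. Unless NP = RP, the partition function of the zero-field antiferromagnetic Ising model on $\Delta$-regular graphs has no fully polynomial randomized approximation scheme (Sly & Sun, 2014; Galanis et al., 2016). Our class is closed under deleting edges. A polynomial-time approximate sampler would give such a scheme, by estimating the bounded ratio of partition functions for one edge at a time. Optimal correlated sampling and ordinary sampling therefore have the same computational threshold in this class.

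**What does the result give for replicability?** It allows two independent studies to produce the same synthetic sample from linearly many observations.

**Corollary 1.** *In the setting of Theorem 3, suppose the graph is known. From $N=O(n/\eta^2)$ independent observations of $\mu_\theta$, one can output in expected polynomial time a sample whose law is within $\eta$ of $\mu_\theta$. Two runs with independent data and the same seed agree with probability at least $1-\eta$.*

*Proof.* Fix all neighboring spins to $+1$ in the logarithmic formulas in the proof of Lemma 8. Each parameter becomes a bounded linear combination of logarithms of $O(1)$ probabilities. Each of these involves at most $2\Delta$ spins, so it is at least $b^{2\Delta}$.

Substitute empirical frequencies, clipped below at this value, and clip the resulting parameters to their allowed ranges. This gives $\mathbb E\|\hat\theta-\theta\|^2=O(n/N)$. Output $\mathsf S(\hat\theta;\xi)$ with $\varepsilon=\eta/2$. By Theorem 3, each run differs from $\mathsf S(\theta;\xi)$ with probability $O(\sqrt{n/N})\le\eta/2$. Both claims follow. ∎

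**More general bounds on the square lattice.** On particular graphs, correlations decay beyond the tree threshold. A family has *strong spatial mixing* if, for some $C_0,\gamma>0$, any two assignments with the same domain give marginals at a free site $v$ that differ by at most $C_0e^{-\gamma d}$. Here $d$ is the distance from $v$ to the sites where the assignments disagree. For ferromagnets at any fixed temperature above the critical one, this holds with arbitrary fields (Ding et al., 2023).

**Theorem 4.** *The conclusions of Theorem 3 hold for every convex family of Ising parameters on a box in $\mathbb Z^2$ that has $|J_{uv}|\le\beta$, $|h_v|\le B$ and strong spatial mixing. The constants depend only on $\beta,B,C_0,\gamma$.*

*Proof.* Define $p_v(\cdot\mid x)$ as the exact conditional marginal with $x$ kept inside the ball of radius $R$ around $v$, and all outside spins set to $+1$. For a suitable $R=O(\log(2n/\varepsilon))$, Assumptions 1–3 follow from bounded parameters and spatial mixing. Transfer matrices evaluate the rule in time $2^{O(R)}$.

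Let $\theta_j$ multiply the monomial $F_j$, whose support $S_j$ has at most two sites. The derivative of $p_v(+\mid x)$ in $\theta_j$ is the conditional covariance of $\mathbf 1\{x_v=+1\}$ and $F_j$. Conditioning on the spins in $S_j$ bounds it by $Ce^{-\gamma\,\mathrm{dist}(v,S_j)}$.

Changing the assignment at $u$ changes this covariance by at most $Ce^{-\gamma\,\mathrm{dist}(u,S_j\cup\{v\})}$. To see this, couple the at most three free sites involved one at a time; the bound is trivial if $u\in S_j$.

Take the geometric mean of the two bounds and sum over $u\in\mathbb Z^2$. Integrating along the segment from $\theta$ to $\theta'$ gives
$$D_v\le C\sum_je^{-\gamma\,\mathrm{dist}(v,S_j)/2}\,|\theta_j-\theta_j'|.$$
This matrix has bounded row and column sums, so $D\le C\|\theta-\theta'\|$. Theorem 2 and Lemma 8 complete the proof. ∎

## 8. Conclusions and Limitations

Throughout the uniqueness regime, Ising models admit a polynomial-time reparameterization under which two models give the same sample except with probability $O(\mathrm{TV})$. The proof compresses sampling into a few rounds and then couples the whole transcript. The total sensitivity of the revision rounds is bounded independently of their number.

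The result has four limitations. (1) The constants and the running-time exponent depend on the degree, the parameter bounds and the distance to the threshold, and we have not tried to make the algorithm practical. (2) The analysis uses exact real arithmetic and a seed read on demand. (3) We do not attain the constant $2$ available without computational limits, and we do not treat the critical point. (4) Assumptions 1 and 2 exclude hard constraints and are stronger than spectral independence, so the hard-core model up to its threshold is not covered.
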